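\documentclass[aps,prl,reprint]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\av}{\operatorname{av}}
\newcommand{\tr}{\operatorname{tr}_N}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\BK}{\mathsf{K}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\begin{document}

\title{Exact Lyapunov spectrum of the noisy multiplex Kuramoto model
in the incoherent regime at large degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the limiting Lyapunov spectrum of the two-layer multiplex Kuramoto model
with phase shift $\delta$ and additive noise of any fixed positive strength. The layers
are undirected Erd\H{o}s-R\'enyi networks of mean degree $k$, with $\log N\le k=o(N)$.
The result holds in an explicit incoherent region, which for identical frequencies is
the whole range where incoherence is linearly stable. We prove that the infinite-time
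exponents, in units of $K^2/k$ for coupling $K$, follow a law given by a variational
formula in Bessel functions. The network is extensively chaotic throughout this region,
however weak the coupling. The limiting entropy is strictly maximal at $\delta=\pi/2$,
where the fraction of positive exponents tends to $0.298\ldots$, independently of
coupling, noise and frequency distribution.
\end{abstract}

\maketitle

Whether a neural network responds to the same fluctuating input twice in the same way
is decided by its Lyapunov exponents~\cite{lin}. The largest one detects chaos. The
full spectrum tells how many directions are unstable and how fast the network produces
information. For nonlinear oscillator networks it is almost always obtained by simulation.

Sadilek and Thurner~\cite{st} proposed a multiplex Kuramoto model (MKM) of the cortex,
with an excitatory layer and a second layer in which inhibitory delays appear as a phase
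shift $\delta$. Their simulations show a synchronized phase and two phases without global
synchrony: a regular ``background'' at weak coupling and a chaotic ``resting state'' at
strong coupling and large $\delta$. They found chaos to be strongest near $\delta=\pi/2$,
and the mean frequency to be raised at large $\delta$.

In this work we add noise to the MKM and compute the limiting distribution of all its
Lyapunov exponents in the incoherent regime at large degree. Complete proofs are given in
the Supplemental Material.

We consider the phases $\phi_1,\dots,\phi_N$ evolving by
\begin{align}\label{eq:model}
d\phi_i&=\Big[\omega_i+\frac Kk\sum_jA_{ij}\sin(\phi_j-\phi_i)\\
&\quad+\frac Kk\sum_jA^{(\delta)}_{ij}\sin(\phi_j-\phi_i-\delta)\Big]dt+\sqrt{2D}\,dB_i ,\nonumber
\end{align}
with independent Brownian motions $B_i$. The parameters $K>0$, $D>0$ and
$\delta\in[0,\pi]$ are fixed as $N\to\infty$. The process has a unique stationary law,
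whose averages we denote by $\langle\cdot\rangle$. The order parameter is
$r=|N^{-1}\sum_je^{i\phi_j}|$. We make three assumptions.

{\em (i) Random layers.} $A$ and $A^{(\delta)}$ are independent undirected
Erd\H{o}s-R\'enyi networks with link probability $k/N$, where $\log N\le k=o(N)$.

{\em (ii) Random frequencies.} The $\omega_i$ are drawn independently from a law $g$
with finite first moment. Identical frequencies are allowed.

{\em (iii) Incoherence.} $k\langle r^2\rangle\to0$.

All limits as $N\to\infty$ are in probability over layers and frequencies.

\emph{Incoherent region}. Assumption (iii) can be read off from the parameters.
Let $\hat g$ be the characteristic function of $g$.

\medskip\noindent\textbf{Proposition 1.} {\em Under (i) and (ii), assumption (iii) holds if
\begin{equation}\label{eq:region}
K\cos(\delta/2)\int_0^\infty|\hat g(\tau)|\,e^{-D\tau}d\tau<1 .
\end{equation}
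For identical frequencies it holds if $K\cos^2(\delta/2)<D$.}\medskip

The second condition is exactly the linear stability condition for the uniform state of
the mean-field equation. So is the first for $\delta=0$ and Gaussian $g$~\cite{sm}. For
the standard Gaussian frequencies of Ref.~\cite{st}, Eq.~(\ref{eq:region}) holds for
every $D>0$ when $K\cos(\delta/2)\le\sqrt{2/\pi}\approx0.80$. This includes the whole
background strip $K<0.74$ found there, and arbitrarily large $K$ for $\delta$ near $\pi$.

\emph{Lyapunov spectrum}. Let $\lambda_1\ge\dots\ge\lambda_N$ be the Lyapunov exponents
of Eq.~(\ref{eq:model}). They describe nearby trajectories driven by the same noise, in
the limit $t\to\infty$ at fixed $N$. Put
\begin{gather*}
\Lambda=\frac{2\pi K^2}{k},\qquad \rho=\cos^2\delta,\qquad
\sigma(\xi)=\frac{D}{\pi(D^2+\xi^2)},\\
v=\sigma*\sigma*g,\qquad \bar v=\int v\,dg .
\end{gather*}
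Here $\sigma$ is the spectral line of one free oscillator, and $v(\omega)$ is the overlap
of a line at $\omega$ with the population. With the modified Bessel function $\BK_\nu$, define
\begin{equation}\label{eq:gamma}
\gamma(a,\mu,v)=a\,\frac{\BK_{\nu+1}(a/v)}{\BK_\nu(a/v)},\qquad \nu=\frac{\mu}{2v},
\end{equation}
extended continuously by $\gamma(0,\mu,v)=\mu^+=\max(\mu,0)$. For $a,c$ in the cone
$L^2_+$ of nonnegative functions in $L^2(\R)$, let
\begin{align}\label{eq:F}
\mathcal F(\lambda,a,c)&=\int\gamma\big(\sigma*a,\,-v-2\lambda-2\rho\,\sigma*c,\,v\big)\,dg\nonumber\\
&\quad-\|a\|^2+\rho\|c\|^2 .
\end{align}

\medskip\noindent\textbf{Theorem 2.} {\em Under (i)--(iii), for every real $\lambda$,
\begin{equation}\label{eq:main}
\frac1N\sum_{i=1}^N\Big(\frac{\lambda_i}{\Lambda}-\lambda\Big)^+\to
\Psi(\lambda)\equiv\frac12\inf_{c}\sup_{a}\mathcal F(\lambda,a,c).
\end{equation}
The empirical distribution of the $\lambda_i/\Lambda$ converges weakly to the probability
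measure $\Psi''$.}\medskip

\emph{Chaotic dynamics}. Let $h=\sum_i\lambda_i^+$. By Pesin's formula for random
diffeomorphisms with an absolutely continuous stationary law~\cite{ly}, this is the
Kolmogorov-Sinai entropy of the random flow.

\medskip\noindent\textbf{Corollary 3.} {\em Assume (i)--(iii).

(a) The upper edge of the support of $\Psi''$ is
\begin{equation}\label{eq:edge}
\lambda_*=\frac12\sup_{\int f^2dg=1}\Big[\int vf^2dg+\|\sigma*(fg)\|^2\Big]\ge\bar v>0 .
\end{equation}
For each $\lambda<\lambda_*$, a positive fraction of the exponents exceed $\lambda\Lambda$.

(b) We have $h/(N\Lambda)\to\Psi(0)>0$, and $\Psi(0)$ is a strictly decreasing function
of $\cos^2\delta$.

(c) At $\delta=\pi/2$ we have $\Psi(0)=\bar v/8$, and the fraction of positive exponents tends to
\begin{equation}\label{eq:theta0}
\theta_0=\frac12\int_0^\infty\frac{e^{-t}}{1+t}\,dt=0.298\ldots
\end{equation}}\medskip

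For $\delta=0$ and $\omega_i=0$, Eq.~(\ref{eq:model}) is the Langevin dynamics of an XY
ferromagnet. Although its drift is a gradient, it is thus extensively chaotic for all $0<K<D$.

\emph{Universal shape}. In two cases the formula reduces to a maximization over one number. Let
\begin{equation}\label{eq:psi0}
\Psi_0(\lambda)=\frac12\sup_{a>0}\Big[a\,\frac{\BK_{\lambda-1/2}(a)}{\BK_{\lambda+1/2}(a)}-a^2\Big],
\end{equation}
and let $\lambda^\circ(x)$, $0<x<1$, be the nonincreasing quantile function of $\Psi_0''$.
Let $\mathcal B_\rho$ be the law of $\lambda^\circ(x)-\rho x$ for uniformly distributed $x$.

\medskip\noindent\textbf{Corollary 4.} {\em (a) For identical frequencies, under (i) and
$K\cos^2(\delta/2)<D$, the empirical distribution of $kD\lambda_i/K^2$ converges to
$\mathcal B_\rho$. The edges of its support are $-2-\rho$ and $1$.

(b) If $g$ has a bounded, uniformly continuous density $g(\omega)$, then as $D\to0$ the
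measure $\Psi''$ converges to the law of $g(\omega)\eta$, with independent $\omega\sim g$
and $\eta\sim\mathcal B_\rho$. Moreover $\lambda_*\to\max g$.}\medskip

So the limiting spectrum does not collapse when the noise is removed after $N\to\infty$.
For standard Gaussian frequencies its upper edge becomes $\sqrt{2\pi}K^2/k$, and the
entropy per node at $\delta=\pi/2$ becomes $\sqrt\pi K^2/(8k)$.

\emph{Average frequency deviation}. Let $\Omega$ be the long-time average of
$N^{-1}\sum_i(d\phi_i/dt-\omega_i)$.

\medskip\noindent\textbf{Proposition 5.} {\em Under (i)--(iii),
$\Omega/\Lambda\to-\frac14\bar v\sin2\delta$.}\medskip

The incoherent network is therefore slowed down for $0<\delta<\pi/2$ and sped up for
$\pi/2<\delta<\pi$.

The main obstacle in proving Theorem 2 is the order of limits. Singular values at finite
times bound sums of leading exponents only from above, because the expanding subspace may
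later align with contracting directions. We measure tangent volumes in a random diagonal
metric, which we steer backward in time by a feedback rule. One rule gives an upper bound
on the growth and another gives a lower bound, whatever the position of the subspace.
A minimax theorem shows that the two bounds agree.

Chaos in incoherent Kuramoto populations has been studied by simulation and scaling
arguments~\cite{pmt,carlu,leon}, as has extensive chaos in sparse networks~\cite{luccioli}.
Exact spectra are classical for isotropic linear random systems~\cite{newman,ipsen}. The
closest analytical results we know for nonlinear networks are the recent mean-field
calculations for random rate networks by Clark~\cite{clark} and by Wang and
Dai~\cite{wang}, which concern a different model and scaling. Rigorous lower bounds for
stochastic equations, such as those of Ref.~\cite{bbp}, concern the top exponent in fixed
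dimension. We know of no earlier exact Lyapunov spectrum for a chaotic Kuramoto network.

Several tools are borrowed. Proposition 1 adapts Dietert's energy method~\cite{dietert} to
a finite noisy network. The averaging step uses perturbed test functions~\cite{psv}. The
function $\gamma$ is the known exponent of a two-state system in a white-noise
field~\cite{bcgl,cgg}. Steering the metric is a control argument for a Hamilton-Jacobi
equation with a bilinear Hamiltonian, a structure also met in bipartite spin
glasses~\cite{mourrat}.

The results have limits. They do not cover the synchronized phase, bounded degree, or
$D=0$ at finite $N$. In particular they do not contradict the regular background seen in
Ref.~\cite{st} at $D=0$ and $k\approx6$. They also leave room for $o(N)$ outlying
exponents, so for $\lambda_1$ itself we prove only $\lambda_1\ge(\lambda_*-o(1))\Lambda$.

In summary, with noise and at large degree, no transition to chaos separates background
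from resting-state activity inside the region (\ref{eq:region}). Both belong to one
extensively chaotic state. The coupling sets only the scale of its spectrum, while the
phase shift changes the shape through $\cos^2\delta$. At $\delta=\pi/2$ the entropy is
maximal and the frequency shift changes sign.

\onecolumngrid
\newpage
\begin{center}\textbf{\large Supplemental Material}\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Notation and the random layers}

We write $\av$ for $N^{-1}\sum_i$ and $\tr$ for the trace divided by $N$. For vectors and
matrices, $\|\cdot\|_q$ is the $\ell^q$ or Schatten norm normalized by $\av$ or $\tr$. The
entrywise product is $\circ$, and $[a]$ is the diagonal matrix with entries $a_i$. The
symbols $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L^2(\R)$. Put $\eps=k^{-1/2}$, so that
$N^{-1/2}=o(\eps)$.

Let $z_i=e^{i\phi_i}$ and $m=\av z$, and let $\Pi$ be the matrix with all entries $1/N$. Set
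\[
W=\frac Kk\big(A+e^{-i\delta}A^{(\delta)}\big),\qquad \kappa=K(1+e^{-i\delta}),\qquad
\tilde W=W-\kappa\Pi .
\]
The interaction in Eq.~(\ref{eq:model}) is
\[
b=\Im(\bar z\circ Wz)=\Im(\kappa m\bar z)+\tilde b,\qquad \tilde b=\Im(\bar z\circ\tilde Wz).
\]
For $k\ge\log N$, the bound $\|A-\E A\|_{\rm op}\le C\sqrt k$ holds with probability tending
to one (Theorem 5.2 of Ref.~\cite{lr}). The probability that a given node has $\eta k$
links common to both layers is at most $(ek/\eta N)^{\eta k}=o(1/N)$ for each $\eta>0$.
Hence $\|A\circ A^{(\delta)}\|_{\rm op}=o(k)$, and
\begin{equation}\label{eq:graph}
\begin{gathered}
\|\tilde W\|_{\rm op}\le C\eps,\qquad |\tilde W_{ij}|\le C\eps^2,\\
k\,\tilde W\circ\overline{\tilde W}=2K^2\Pi+o(1),\qquad
k\,\tilde W\circ\tilde W=K^2(1+e^{-2i\delta})\Pi+o(1),
\end{gathered}
\end{equation}
with errors in operator norm. By passing to subsequences we may work with deterministic
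layers and frequencies such that Eq.~(\ref{eq:graph}) holds, the empirical law of the
$\omega_i$ tends to $g$, $\av|\omega_i|\le C$, and (iii) holds where it is assumed. From now
on $\E$ refers to the dynamics, and $\mathfrak F_t$ is its past up to time $t$.

\section{The incoherent regime}

In this section we prove Proposition 1. Put $R=\langle r^2\rangle^{1/2}$ and $\tau_0=\eps^{-1/2}$.

\medskip\noindent\textbf{Lemma S1.} {\em Suppose $R=O(\eps)$. For the stationary process and
each $t$ there is, on an enlarged probability space, a vector $z'$ of independent uniform
points of the unit circle, independent of $\mathfrak F_{t-\tau_0}$, with
$\E\|z(t)-z'\|_4^4\to0$.}\medskip

\emph{Proof}. Since $\|b\|_2\le C(r+\eps)$, the integral of $b$ over $[t-\tau_0,t]$ tends to
zero in mean $\|\cdot\|_2$ norm. The noise increments over this interval, taken modulo
$2\pi$, are independent of each other and of the past, and each is within $o(1)$ of uniform
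in total variation. Couple each to a uniform variable and omit $b$. All entries are bounded,
so convergence holds in every moment. $\square$

\emph{Proof of Proposition 1}. Let $m_l(\tau)=\av z_j^le^{i\omega_j\tau}$ and
$f_l(\tau)=i\av z_j^le^{i\omega_j\tau}\tilde b_j$. The generator $\mathcal L$ of
Eq.~(\ref{eq:model}) satisfies
\[
\mathcal Lm_l=l\,\partial_\tau m_l-Dl^2m_l+\frac l2(\kappa m\,m_{l-1}-\bar\kappa\bar m\,m_{l+1})+lf_l,
\qquad \mathcal L|m_l|^2=2\Re(\bar m_l\mathcal Lm_l)+\frac{2Dl^2}N .
\]
Fix $L\ge2$, and put $E(\tau)=\sum_{l=1}^L\langle|m_l|^2\rangle$ and
$f^2=\sup_\tau\sum_{l=1}^L\langle|f_l|^2\rangle$. In the identity
$\sum_{l\le L}l^{-1}\langle\mathcal L|m_l|^2\rangle=0$ the terms containing $\kappa$
telescope. The one left at the upper end is at most
\[
|\kappa|\,r\,|m_L|\le2D(L-1)|m_L|^2+\frac{|\kappa|^2r^2}{8D(L-1)} .
\]
Therefore
\begin{equation}\label{eq:energy}
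-E'+2DE\le\langle\Re(\kappa m\,m_0\bar m_1)\rangle+2f\sqrt E+2D\eta^2,\qquad
2D\eta^2\equiv\frac{|\kappa|^2R^2}{8D(L-1)}+\frac{DL(L+1)}N .
\end{equation}
For $H=(E+\eta^2)^{1/2}$ this gives $-H'+DH\le\frac12|\kappa||m_0|R+f+2D\eta$. Integrating
against $e^{-D\tau}$,
\[
R\le H(0)\le\frac{|\kappa|}2R\int_0^\infty|m_0(\tau)|e^{-D\tau}d\tau+\frac fD+2\eta .
\]
Here $|\kappa|/2=K\cos(\delta/2)$ and $m_0\to\hat g$. Under Eq.~(\ref{eq:region}), a large
fixed $L$ yields
\begin{equation}\label{eq:Rf}
R\le C(f+N^{-1/2}).
\end{equation}
For identical frequencies, $E$ is constant and the first term on the right of
Eq.~(\ref{eq:energy}) is $R^2\Re\kappa\le2K\cos^2(\delta/2)E$. So Eq.~(\ref{eq:Rf}) then
holds whenever $K\cos^2(\delta/2)<D$.

Since $\|\tilde b\|_2\le C\eps$, we first obtain $R=O(\eps)$, and Lemma S1 applies. The formula
\[
2f_l=\av e^{i\omega_j\tau}\big(z_j^{l-1}(\tilde Wz)_j-z_j^{l+1}\overline{(\tilde Wz)_j}\big)
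\]
shows that $|f_l(z)-f_l(z')|\le C\eps\|z-z'\|_2$. Under the uniform law, $f_l$ has mean zero
by rotation invariance, and variance $O(\eps^2/N)$ by the Poincar\'e inequality. Thus
$f=o(\eps)$, and Eq.~(\ref{eq:Rf}) gives $R=o(\eps)$. $\square$

\section{Derivation of the averaged growth rate}

In this section we average the tangent dynamics over the fast phases. From now on we
assume (iii), that is, $R=o(\eps)$.

Let $V(t)$ be an $N\times n$ matrix of rank $n$ solving $\dot V=(\partial b/\partial\phi)V$,
with $V(0)^\top V(0)=I$. Put $\Sigma_n=\lambda_1+\dots+\lambda_n$. We may take the Markov
process $(\phi,\operatorname{span}V)$ to be stationary for $t\in\R$, with
\begin{equation}\label{eq:FK}
\E\log\det V(t)^\top V(t)=2t\,\Sigma_n .
\end{equation}
Indeed, by Oseledets' theorem~\cite{arnold}, volume in an independent, uniformly random
subspace grows at the rate $\Sigma_n$. The instantaneous rate is a continuous function on a
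compact state space. So any limit of the time-averaged laws is stationary and satisfies
Eq.~(\ref{eq:FK}).

For $y\in\R^N$ let $G=[e^y]$, and let $P$ be the orthogonal projection onto the span of
$G^{1/2}V$. Put $Q=I-P$, $p_i=P_{ii}$, $q_i=1-p_i$ and
\[
\Phi(V,y)=\frac1N\log\det(V^\top GV).
\]
Differentiation gives
\begin{equation}\label{eq:hess}
N\,\partial_{y_i}\Phi=p_i,\qquad \partial_{y_j}p_i=\delta_{ij}p_i-P_{ij}^2 .
\end{equation}
Since $\sum_jP_{ij}^2=p_i$, the last matrix lies between $0$ and $I$. Thus $\Phi$ is convex
in $y$, and $p$ is $1$-Lipschitz in $y$ for $\|\cdot\|_2$. Define three functions of
$\xi\in\R$ and a rate,
\begin{gather*}
X=\av\sigma(\xi-\omega_i)e^{y_i}q_i,\qquad Y=\av\sigma(\xi-\omega_i)e^{-y_i}p_i,\qquad
Z=\av\sigma(\xi-\omega_i)p_i,\\
\mathcal R(V,y)=(X,Y)-\rho\|Z\|^2+\av v(\omega_i)p_i(1-2p_i).
\end{gather*}
We use the slow time $s=\Lambda t$ and write $V_s=V(s/\Lambda)$.

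\medskip\noindent\textbf{Lemma S2.} {\em Fix $T$. Uniformly in $n$, in $s\in[0,T]$ and in
deterministic $y$,
\[
\E\Big|\Phi(V_s,y)-\Phi(V_0,y)-\int_0^s\mathcal R(V_{s'},y)\,ds'\Big|\le o(1)\,\big(\av e^{4|y_i|}\big)^C .
\]}

\emph{Proof}. In this proof, constants and error terms may contain a fixed power of
$\av e^{4|y_i|}$, which controls $\|G^{\pm1/2}\|_8$. The physical time interval has length
$O(\eps^{-2})$, so rates whose mean absolute value is $o(\eps^2)$ can be discarded.

For a complex matrix $U$ set
\[
\mathcal J[U]=G^{1/2}\Re\big([\bar z]U[z]-[\bar z\circ Uz]\big)G^{-1/2}.
\]
This does not depend on the diagonal of $U$. Its derivative in $\phi$ along a real vector $a$ is
\[
a\cdot\nabla\mathcal J[U]=G^{1/2}\Re\Big(i[\bar z](U[a]-[a]U)[z]
-i\big[\bar z\circ\big(U(a\circ z)-a\circ Uz\big)\big]\Big)G^{-1/2}.
\]
If $\|U\|_{\rm op}\le C\eps$, H\"older's inequality gives, for all $\phi$,
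\begin{equation}\label{eq:holder}
\|\mathcal J[U]\|_2\le C\eps,\qquad \|a\cdot\nabla\mathcal J[U]\|_1\le C\eps\|a\|_2 .
\end{equation}
The Jacobian in the metric $G$ is $J=\mathcal J[W]$. Hence
\[
\dot\Phi=2\tr PJ,\qquad \dot P=QJP+PJ^\top Q .
\]

\emph{Step 1: removing the mean field}. Let $\tilde J=\mathcal J[\tilde W]$. The difference
$J-\tilde J$ is a matrix of rank at most two and bounded norm, minus
$[\Re(\kappa m\bar z)]$. Therefore
\[
\|J-\tilde J\|_2\le C(r+N^{-1/2}),\qquad \|\dot P\|_2\le C(r+\eps),\qquad
|\tr P(J-\tilde J)|\le \frac CN+Cr\,|\av p_jz_j| .
\]
We have
\[
d(p_jz_j)=(i\omega_j-D)p_jz_j\,dt+(\dot p_j+ib_jp_j)z_j\,dt+i\sqrt{2D}\,p_jz_j\,dB_j .
\]
Variation of constants from time $-\infty$ gives
$\E|\av p_jz_j|^2\le C(R^2+\eps^2+1/N)\le C\eps^2$. Since $R=o(\eps)$, we may replace $J$
by $\tilde J$ in $\dot\Phi$.

\emph{Step 2: the corrector}. From now on let
\[
U_{ij}=\frac{\tilde W_{ij}}{2D-i(\omega_j-\omega_i)},\qquad\text{that is,}\qquad
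U=\int_0^\infty e^{-2D\tau}[e^{-i\omega\tau}]\tilde W[e^{i\omega\tau}]\,d\tau .
\]
Then $\|U\|_{\rm op}\le C\eps$. The generator of the uncoupled phases maps
$\chi=\mathcal J[U]$ to $-\tilde J$. It\^o's formula gives
\[
d\tr P\chi=\big[-\tr P\tilde J+\tr P(b\cdot\nabla\chi)+\tr\dot P\chi\big]dt+dM .
\]
By Eq.~(\ref{eq:holder}), $|\tr P\chi|\le C\eps$, and the martingale $M$ has quadratic
variation at most $C\eps^2/N$ per unit time. Both are negligible. Replacing $b,J$ by
$\tilde b,\tilde J$ in the last two drift terms costs $C\eps(r+N^{-1/2})$, which is
negligible as well. So we may replace $\dot\Phi$ by $2\mathcal Q$, where
\[
\mathcal Q(z,P)=\tr\big[P(\tilde b\cdot\nabla\chi)+(Q\tilde JP+P\tilde J^\top Q)\chi\big],
\qquad|\mathcal Q|\le C\eps^2 .
\]

\emph{Step 3: replacing the phases by uniform ones}. Let primes denote values at a second
configuration $z'$, and put $\Theta=\eps+\|\tilde Wz'\|_4+\|Uz'\|_4$. Changing one factor at
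a time in the explicit formulas and using H\"older's inequality, we get
\begin{gather*}
\|\tilde J'\|_4+\|\chi'\|_4+\|\tilde b'\|_4\le C\Theta,\qquad
\|\tilde J-\tilde J'\|_2+\|\chi-\chi'\|_2+\|\tilde b-\tilde b'\|_2\le C\Theta\|z-z'\|_4,\\
\|(\tilde b\cdot\nabla\chi)'\|_2\le C\Theta^2,\qquad
\|\tilde b\cdot\nabla\chi-(\tilde b\cdot\nabla\chi)'\|_1\le C\Theta^2\|z-z'\|_4 .
\end{gather*}
For example, $\bar z\circ Uz-\bar z'\circ Uz'=\bar z\circ U(z-z')+(\bar z-\bar z')\circ Uz'$.
For the last bound, first replace $\tilde b$ by $\tilde b'$ using Eq.~(\ref{eq:holder}).
It follows that
\[
|\mathcal Q(z,P)-\mathcal Q(z',P')|\le C\Theta^2\big(\|z-z'\|_4+\|P-P'\|_2\big).
\]
Take $z'$ from Lemma S1 and $P'=P(t-\tau_0)$. The rows of $\tilde W$ and $U$ have Euclidean
length $O(\eps)$, so $\E\Theta^4\le C\eps^4$. Also
$\E\|P(t)-P'\|_2^2\le C\eps^2\tau_0^2\to0$. Let $\overline{\mathcal Q}(P)$ be the average
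of $\mathcal Q$ over uniform phases. We have shown that, in mean,
\[
\E[\mathcal Q(t)\,|\,\mathfrak F_{t-\tau_0}]=\overline{\mathcal Q}(P(t-\tau_0))+o(\eps^2).
\]
The differences $\mathcal Q(t)-\E[\mathcal Q(t)|\mathfrak F_{t-\tau_0}]$ are $O(\eps^2)$ and
uncorrelated at lags above $\tau_0$. Their integral therefore has variance
$O(\tau_0\eps^2)$. Shifting the integral of $\overline{\mathcal Q}$ by $\tau_0$ costs
$O(\tau_0\eps^2)$. So we may replace $\dot\Phi$ by $2\overline{\mathcal Q}(P(t))$.

\emph{Step 4: the average}. Up to conjugation by $G^{1/2}$, $\tilde J$ is the Jacobian of
$\tilde b$ and $\chi$ is the Jacobian of $\Im(\bar z\circ Uz)$. Integration by parts on the
torus gives $\overline{\tilde b\cdot\nabla\chi}=-\overline{\chi\tilde J}$, where bars denote
uniform averages. Thus
\[
\overline{\mathcal Q}=\overline{\tr\big[P\tilde J^\top Q\chi-P\chi P\tilde J\big]}.
\]
Write $\tilde J=\sum_{i\ne j}\Re(\tilde W_{ij}\bar z_iz_j)E_{ij}$ with
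$E_{ij}=e_i(e^{(y_i-y_j)/2}e_j-e_i)^\top$, and expand $\chi$ in the same way. Coefficients
belonging to different unordered pairs are uncorrelated. Put
\[
\ell_{ij}=\frac{2D}{4D^2+(\omega_i-\omega_j)^2}=\pi(\sigma*\sigma)(\omega_i-\omega_j).
\]
The $(i,j)$ coefficients of $\tilde J$ and $\chi$ have covariance
$\frac12\ell_{ij}|\tilde W_{ij}|^2$. The covariance of the $(i,j)$ coefficient of $\tilde J$
with the $(j,i)$ coefficient of $\chi$, symmetrized in $i,j$, is
$\frac12\ell_{ij}\Re(\tilde W_{ij}^2)$. Up to errors $C|P_{ij}|e^{|y_i|+|y_j|}$, the
unnormalized traces are
\begin{align*}
\operatorname{tr}PE_{ij}^\top QE_{ij}&\approx q_i(e^{y_i-y_j}p_j+p_i),&
\operatorname{tr}PE_{ij}^\top QE_{ji}&\approx0,\\
\operatorname{tr}PE_{ij}PE_{ij}&\approx p_i^2,&
\operatorname{tr}PE_{ji}PE_{ij}&\approx p_ip_j .
\end{align*}
Since $\sum_{ij}P_{ij}^2\le N$ and $\sum_j|\tilde W_{ij}|^4\le C\eps^6$, the Cauchy-Schwarz
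inequality bounds the total contribution of these errors by $C\eps^3$. Hence
\[
2\overline{\mathcal Q}=\frac1N\sum_{i\neq j}\ell_{ij}\Big[|\tilde W_{ij}|^2
\big(e^{y_i-y_j}q_ip_j+p_i(1-2p_i)\big)-\Re(\tilde W_{ij}^2)\,p_ip_j\Big]+O(\eps^3).
\]
Entrywise multiplication by $\ell$ is bounded in operator norm, by the integral
representation used for $U$. We may therefore insert Eq.~(\ref{eq:graph}). Since
$\av_j\ell_{ij}=\pi v(\omega_i)+o(1)$ uniformly in $i$, the result is
$2\overline{\mathcal Q}=\Lambda(\mathcal R+o(1))$. $\square$

\emph{Proof of Proposition 5}. Take $G=I$. We have
$\Omega=\langle\av b\rangle=R^2\Im\kappa+\langle\av\tilde b\rangle$. Stationarity of
$\av\Im(\bar z\circ Uz)$ gives $\langle\av\tilde b\rangle=\langle\av\chi b\rangle+O(1/N)$.
Since $|\av\chi a|\le C\eps\|a\|_2$, we may replace $b$ by $\tilde b$. As in Step 3, we may
then replace the phases by uniform ones. Both changes cost $o(\eps^2)$. Now
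\[
(\chi\tilde b)_i=\sum_{j\ne i}\Re(U_{ij}\bar z_iz_j)(\tilde b_j-\tilde b_i),
\]
and the pair $\{i,j\}$ contributes $-2\Re\tilde W_{ij}\sin(\phi_j-\phi_i)$ to
$\tilde b_j-\tilde b_i$. By symmetrization and Eq.~(\ref{eq:graph}), the uniform average of
$\av\chi\tilde b$ is
\[
\frac1N\sum_{i\ne j}\Re\tilde W_{ij}\Im U_{ij}
=\frac1{2N}\sum_{i\ne j}\ell_{ij}\Im(\tilde W_{ij}^2)
=-\frac\Lambda4\big(\bar v\sin2\delta+o(1)\big).\qquad\square
\]

\section{The single-site problem}

In this section we study the process that will generate the metric. Fix $v>0$. For
deterministic piecewise constant coefficients $\alpha_t,\beta_t\ge0$ and $\mu_t$, consider
\begin{equation}\label{eq:site}
du=[\beta_tw+(\mu_t+2v)u]\,dt+2\sqrt v\,u\,dB',\qquad dw=\alpha_tu\,dt,\qquad u_0=w_0=1 .
\end{equation}
Here $B'$ is an auxiliary Brownian motion, with expectation $\E'$. The variable
$y=\log(u/w)$ obeys
\begin{equation}\label{eq:y}
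dy=(\beta_te^{-y}-\alpha_te^y+\mu_t)\,dt+2\sqrt v\,dB' .
\end{equation}
We compare with a reference system having constant coefficients $\alpha=\beta=a>0$ and
$\mu$. There $y$ has a stationary law with density proportional to
$\exp[\nu y-(a/v)\cosh y]$, where $\nu=\mu/2v$. Under this law,
\[
a\,\E'e^y=\gamma,\qquad a\,\E'e^{-y}=\gamma-\mu,
\]
with $\gamma=\gamma(a,\mu,v)$. So $\gamma$ is the stationary growth rate of $\log w$, and
hence of $\log(u+w)$. It\^o's formula for the latter gives the upper bound in
\begin{equation}\label{eq:gbounds}
\mu^+\le\gamma\le\mu^++a+v/2 .
\end{equation}
In particular $1+4\E'|y|\le\mathcal E\equiv C\log\big(2+(|\mu|+v)/a\big)$, with an absolute
constant $C$.

\medskip\noindent\textbf{Lemma S3.} {\em There are $\theta\in(0,1)$ and $\jmath>0$,
depending only on $(a,\mu,v)$, with the following properties. If
$\alpha_t\beta_t\ge a^2$ for all $t$, then for every real $d$,
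\begin{equation}\label{eq:low}
\E'\log(e^du_T+w_T)\ge T\gamma+\theta\Big(d+\int_0^T(\mu_t-\mu)\,dt\Big)-\mathcal E .
\end{equation}
If $\alpha_t=\beta_t$ and $\mu_t=\mu$ for all $t$, then
\begin{equation}\label{eq:up}
\E'\log(u_T+w_T)\le T\gamma+\jmath\int_0^T\Big(\frac{\alpha_t^2}{a^2}-1\Big)dt+\mathcal E .
\end{equation}}

\emph{Proof}. Let $y_-,y_+$ be independent samples of the stationary law, independent of
$B'$. Start Eq.~(\ref{eq:site}) from $(e^{y_-},1)$, and put $\mathcal Z=e^{y_++d}u_T+w_T$.
By positivity, this changes the logarithms in the lemma by at most $|y_-|+|y_+|$. For the
reference coefficients and $d=0$, call this quantity $\mathcal Z_0$. Then
\[
0\le\E'\log\mathcal Z_0-T\gamma\le1+2\E'|y_+| .
\]
Expansion in $\alpha,\beta$ writes $\mathcal Z$ as an integral over jump paths
$\eta:[0,T]\to\{0,1\}$, with weight
\[
\exp\Big[y_-\eta_0+(y_++d)\eta_T+\int_0^T\eta_t(\mu_t\,dt+2\sqrt v\,dB')\Big]
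\prod_{\text{up jumps}}\beta_t\prod_{\text{down jumps}}\alpha_t .
\]
Consider the probability law on paths defined by $\mathcal Z_0$. At time $t$, let $y$ and
$y'$ be the logarithmic ratios of the weights of the states $1$ and $0$, accumulated from
the left and from the right. They are independent. Both have the stationary law, since the
reference weight is symmetric under time reversal. So the mean occupation of state $1$, and
the mean rate of each type of jump, do not depend on $t$. They are
\[
\theta=\E'\frac{e^{y+y'}}{1+e^{y+y'}},\qquad \jmath=a\,\E'\frac{e^{y}}{1+e^{y+y'}} .
\]
Jensen's inequality for the path law gives
\[
\E'\log\frac{\mathcal Z}{\mathcal Z_0}\ge\theta\Big(d+\int_0^T(\mu_t-\mu)\,dt\Big)
+\jmath\int_0^T\log\frac{\alpha_t\beta_t}{a^2}\,dt ,
\]
which proves Eq.~(\ref{eq:low}).

For Eq.~(\ref{eq:up}), take $d=0$ and write $\mathcal Z(\alpha,\beta)$. We claim that
$\log\mathcal Z$ is concave in the function $\alpha$. Put
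$M_t=\exp(\mu t+2\sqrt vB'_t)$ and $\zeta=Mw/u$. Then
\[
\dot\zeta=\alpha M-\beta M^{-1}\zeta^2,\qquad
\log\mathcal Z=y_-+\int_0^T\beta M^{-1}\zeta\,dt+\log(e^{y_+}M_T+\zeta_T).
\]
A convex combination of solutions $\zeta$ is a subsolution for the combined $\alpha$. Hence
$\zeta_t$ is concave in $\alpha$, and the claim follows. Exchanging the two states gives
concavity in $\beta$. The Cauchy-Schwarz inequality on paths yields
\[
\mathcal Z(\alpha,\alpha)^2\le\mathcal Z(\alpha^2/a,a)\,\mathcal Z(a,\alpha^2/a).
\]
Bound the logarithm of each factor by its tangent at $(a,a)$. Each tangent has expectation
$\E'\log\mathcal Z_0+\jmath\int_0^T(\alpha_t^2/a^2-1)\,dt$. $\square$

Applying the lemma to constant coefficients and letting $T\to\infty$ shows that $\gamma$ is
nondecreasing and concave in $a^2$. It also shows that $\gamma$ is convex in $\mu$, with
$\partial_\mu\gamma=\theta$. By Eq.~(\ref{eq:gbounds}), $\theta$ increases continuously from
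$0$ to $1$ as $\mu$ runs through $\R$.

\section{Calculation of the Lyapunov spectrum}

In this section we prove Theorem 2. Fix $x\in(0,1)$, $T\ge1$ and $\lambda\in\R$, and let
$n=\lfloor xN\rfloor$.

\emph{Controlled metrics}. A control is a piecewise constant map
$t\mapsto(\alpha_t,\beta_t,c_t)\in(L^2_+)^3$ on $[0,T+1]$. For $f\in L^2$ write
$f^\omega=(\sigma*f)(\omega)$. A site of frequency $\omega$ follows Eq.~(\ref{eq:site}) with
the coefficients
\[
v(\omega),\qquad\alpha_t^\omega,\qquad\beta_t^\omega,\qquad
\mu_t=-v(\omega)-2\lambda-2\rho c_t^\omega .
\]
Run these processes at $\omega_1,\dots,\omega_N$, independently of each other and of the
network, and define
\[
F(s,t)=\E'\big[\Phi(V_s,y(t))+\av\log w_i(t)\big].
\]
From now on $X,Y,Z$ denote the $\E'$-averages of the earlier functions at $(V_s,y(t))$.

\medskip\noindent\textbf{Lemma S4.} {\em Fix $M$. For controls whose norms are at most $M$,
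\begin{equation}\label{eq:HJ}
F(T,0)=F(0,T)+\int_0^T\big[\Delta_t-(\alpha_t,\beta_t)+\rho\|c_t\|^2+2\lambda x\big]dt+o(1),
\end{equation}
where
\[
\Delta_t=(X-\beta_t,Y-\alpha_t)-\rho\|Z-c_t\|^2
\]
is evaluated at $(s,t)=(T-t,t)$. The supremum of the error over all such controls tends to
zero in mean.}\medskip

\emph{Proof}. The single-site coefficients are uniformly bounded and equicontinuous in
$\omega$. Hence all moments of $u^{\pm1}$ and $w^{\pm1}$ are uniformly bounded, and
$\E'|y_i(t)-y_i(t')|^2\le C|t-t'|$.

We first show that Lemma S2 holds uniformly over controls. Bounded sets of controls are
weakly precompact. After division of $u$ by $\exp(2\sqrt vB')$, Eq.~(\ref{eq:site}) is a
linear ordinary differential equation, whose solution is continuous under weak convergence
of bounded coefficients. So, as the control and $t$ vary, the maps
$\omega\mapsto y(t)\in L^2(\E')$ form a precompact family for locally uniform convergence.
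Frequencies outside a large interval make up a small fraction of the sites. By
Eq.~(\ref{eq:hess}), $\Phi$ and $\mathcal R$ are Lipschitz in $y$ for $\|\cdot\|_2$, with
constants polynomial in $\av e^{4|y_i|}$. It therefore suffices to average Lemma S2 under
$\E'$ for each member of a finite net, chosen independently of $N$.

Next we move $\E'$ inside the quadratic terms of $\mathcal R$. By Eq.~(\ref{eq:hess}),
changing one $y_i$ moves $p_i$ in one direction and all other $p_j$ in the other, with their
sum fixed. So the total absolute change of the $p_j$ is at most $2$. The unaveraged $X,Y,Z$
then change in $L^2(\R)$ by at most $C/N$ times the largest $e^{|y_j|}$ involved. Since
$\E'\max_je^{2|y_j|}\le C\sqrt N$, the Efron-Stein inequality bounds their variances by
$CN^{-1/2}$. With $I=\av v(\omega_i)\E'p_i(1-2p_i)$ we obtain
\begin{equation}\label{eq:ds}
F(s,t)-F(s',t)=\int_{s'}^s\big[(X,Y)-\rho\|Z\|^2+I\big]\,ds''+o(1).
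\end{equation}
The supremum of this error over controls and $t$ tends to zero in mean, uniformly in $s,s'$.

In the other variable, It\^o's formula with Eqs.~(\ref{eq:hess}) and (\ref{eq:y}) gives exactly
\begin{equation}\label{eq:dt}
\partial_tF(s,t)=(\alpha_t,X)+(\beta_t,Y)-2\rho(c_t,Z)-2\lambda n/N+I .
\end{equation}
The quantities $X,Y,Z,I$ are uniformly $\frac12$-H\"older in $t$. Freezing the control for a
further time $\eta$ therefore expresses Eq.~(\ref{eq:dt}) as a difference quotient of $F$,
up to $O(\sqrt\eta)$. By Eq.~(\ref{eq:ds}),
\[
|\partial_tF(s,t)-\partial_tF(s',t)|\le C|s-s'|/\eta+C\sqrt\eta+o(1).
\]
Now go from $(T,0)$ to $(0,T)$ along a staircase with steps of size at most $\eta^2$, and add
the increments (\ref{eq:ds}) and (\ref{eq:dt}). Both integrands can be evaluated on the line
$s=T-t$, with total error $O(\sqrt\eta)+o(1)$. The terms $I$ cancel. Since $\eta$ is
arbitrary, Eq.~(\ref{eq:HJ}) follows. $\square$

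\emph{Feedback}. Because the error is uniform, the control may depend on the whole path of
$V$. Suppose a rule assigns $(\alpha,\beta,c)$ to $(X,Y,Z)$, with
\[
\|\alpha\|+\|\beta\|\le C(1+\|X\|+\|Y\|),\qquad\|c\|\le C .
\]
Apply it successively at the points $(T-t,t)$ of a mesh, and hold the control constant in
between. For $\Gamma=\av\E'(e^{y_i}+e^{-y_i})$ we have
\[
\|X\|+\|Y\|\le\|\sigma\|\Gamma,\qquad \dot\Gamma\le C(\|\alpha\|+\|\beta\|+\Gamma).
\]
By Gronwall's inequality the control is bounded by some $M$ independent of $N$, the path and
the mesh. For fixed $N$ and path, $(X,Y,Z)$ is continuous in $(s,t)$, uniformly over bounded
controls. We take the mesh so fine that $\Delta_t$ stays within $1/N$ of its value at the
last mesh point. Any bound on $\Delta$ enforced by the rule can then be used in
Eq.~(\ref{eq:HJ}).

By Eq.~(\ref{eq:FK}), $\E F(T,0)=2T\Sigma_n/(N\Lambda)$. By equicontinuity in $\omega$,
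averages over sites such as $\av\E'\log w_i(T)$ equal the corresponding integrals against
$g$ up to $o(1)$, uniformly over bounded controls. The constants $C$ in the next two
paragraphs do not depend on $T$.

\emph{Upper bound}. Fix $\lambda$, $c\in L^2_+$ and $\eta>0$. Use the rule
$\alpha=\beta=\frac12(X+Y)+\eta\sigma$, with this $c$. Then
\[
\Delta\le\eta^2\|\sigma\|^2-\tfrac14\|X-Y\|^2\le\eta^2\|\sigma\|^2 .
\]
Let $a=(T^{-1}\int_0^T\alpha_t^2dt)^{1/2}$. Then $a\ge\eta\sigma$ and
$\int_0^T(\alpha_t,\beta_t)dt=T\|a\|^2$. Minkowski's inequality gives
$T^{-1}\int_0^T(\alpha_t^\omega)^2dt\le(a^\omega)^2$.

Since $V_0$ is orthonormal, the Cauchy-Binet formula gives $\Phi(V_0,y)\le\av y_i^+$. Hence
$F(0,T)\le\av\E'\log(u_i+w_i)$. Apply Eq.~(\ref{eq:up}) with reference value $a^\omega$. The
integral there is nonpositive. Also $\mathcal E\le C\log(2+|\omega|)$, because
$a^\omega\ge\eta(\sigma*\sigma)(\omega)$. Equation (\ref{eq:HJ}) becomes
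\[
F(T,0)\le T\big[2\lambda x+\mathcal F(\lambda,a,c)+\eta^2\|\sigma\|^2\big]+C+o(1).
\]
Take the supremum over $a$ and then expectations. Letting $N\to\infty$, $T\to\infty$ and
$\eta\to0$ in this order gives
\begin{equation}\label{eq:upper}
\limsup\frac{2\Sigma_n}{N\Lambda}\le\inf_{\lambda,c}\sup_a\big[2\lambda x+\mathcal F(\lambda,a,c)\big].
\end{equation}

\emph{Lower bound}. Fix $a\in L^2_+$ with $a\ne0$, and run the sites with $\lambda=0$. Take
$c=Z$ and, pointwise in $\xi$,
\[
(\alpha,\beta)=\begin{cases}(a^2/X,\;X)&\text{if }X>a>Y,\\ (Y,\;a^2/Y)&\text{if }Y>a>X,\\
(a,\;a)&\text{otherwise.}\end{cases}
\]
Then $\alpha\beta=a^2$ and $\Delta\ge0$. By the Cauchy-Schwarz inequality,
$\alpha^\omega\beta^\omega\ge(a^\omega)^2$. Let $\bar c$ be the time average of $c_t$, so
that $\|\bar c\|\le\|\sigma\|$. Equation (\ref{eq:HJ}) gives
\begin{equation}\label{eq:l1}
F(T,0)\ge F(0,T)-T\|a\|^2+T\rho\|\bar c\|^2-o(1).
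\end{equation}

We know nothing about the position of $V_0$. To bound $F(0,T)$ we show that the metric at
time $T$ distorts volumes only by $e^{O(N\sqrt T)}$, apart from a common factor. Let $y$ and
$y^0$ be independent sites of frequencies $\omega$ and $0$. The ratio
$\sigma(\xi-\omega)/\sigma(\xi)$ lies between $1/H$ and $H$, where $H=C(1+\omega^2)$. The
same then holds for $\alpha^\omega/\alpha^0$ and $\beta^\omega/\beta^0$. When
$e^{y-y^0}\ge2H$, Eq.~(\ref{eq:y}) bounds the drift of $y-y^0$ by
\[
C-\tfrac12\big(\alpha^\omega e^y+\beta^0e^{-y^0}\big)\le C-a^0H^{-1/2}e^{(y-y^0)/2},
\]
where $a^0=(\sigma*a)(0)>0$. The same argument applies with the two sites exchanged. So the
drift of $y-y^0$ points toward zero whenever $|y-y^0|\ge L\equiv C\log(2+|\omega|)$.
It\^o's formula gives $\E'((|y-y^0|-L)^+)^2\le CT$ at time $T$. With $\bar y=\E'y^0(T)$ it
follows that
\begin{equation}\label{eq:spread}
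\E'|y(T)-\bar y|\le C\big(\sqrt T+\log(2+|\omega|)\big).
\end{equation}
The function $\Phi(V_0,\cdot)$ is convex and vanishes at $0$. Thus
$\Phi(V_0,y)\ge\av p_iy_i$, where the $p_i\in[0,1]$ are taken at $y=0$ and have average
$n/N$. By Eq.~(\ref{eq:spread}),
\begin{equation}\label{eq:l2}
F(0,T)\ge\int\E'\log w_T\,dg+x\bar y-C\sqrt T-o(1).
\end{equation}

Now use Eq.~(\ref{eq:low}) with $d=-\bar y$ and the reference values $a^\omega$ and
$\mu=-v(\omega)-2\lambda-2\rho\bar c^{\,\omega}$. Choose this $\lambda$ so that
$\int\theta\,dg=x$. Such a $\lambda$ exists in a compact interval independent of $T$ and
$\bar c$, since $\bar c^{\,\omega}$ is uniformly bounded. Together with $a^\omega\ge a^0/H$,
this gives $\mathcal E\le C\log(2+|\omega|)$. We have $\int_0^T(\mu_t-\mu)dt=2\lambda T$ and
\[
\log(e^{-\bar y}u+w)\le\log w+|y-\bar y|+1 .
\]
Integrating Eq.~(\ref{eq:low}) against $g$ and using Eq.~(\ref{eq:spread}),
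\begin{equation}\label{eq:l3}
\int\E'\log w_T\,dg+x\bar y\ge T\Big[\int\gamma(a^\omega,\mu,v)\,dg+2\lambda x\Big]-C\sqrt T .
\end{equation}
Combine Eqs.~(\ref{eq:l1}), (\ref{eq:l2}) and (\ref{eq:l3}), bound the result by the infimum
over $(\lambda,\bar c)$, and take expectations. Letting $N\to\infty$ and then $T\to\infty$,
we find
\begin{equation}\label{eq:lower}
\liminf\frac{2\Sigma_n}{N\Lambda}\ge\sup_a\inf_{\lambda,c}\big[2\lambda x+\mathcal F(\lambda,a,c)\big].
\end{equation}
The value $a=0$ may be included, because
$\mathcal F(\lambda,a,c)\ge\mathcal F(\lambda,0,c)-\|a\|^2$.

\emph{Matching the bounds}. We use the lopsided minimax theorem~\cite{ae}. It states that
$\inf\sup=\sup\inf$ for a function on a product of convex sets that is convex and lower
semicontinuous in the minimized variable, concave in the maximized variable, and has compact
sublevel sets for one value of the latter.

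The function $2\lambda x+\mathcal F$ is convex and continuous in $(\lambda,c)$, hence weakly
lower semicontinuous. It is concave in the variable $a^2\in L^1_+$, because
\[
(a^\omega)^2=\iint\sigma(\omega-\xi)\sigma(\omega-\xi')\sqrt{a^2(\xi)a^2(\xi')}\,d\xi\,d\xi'
\]
is concave in $a^2$, and $\gamma$ is concave and nondecreasing in $(a^\omega)^2$. At $a=0$ we
have $\gamma=\mu^+$. Since $0<x<1$, the sublevel sets there are bounded, hence weakly
compact. (If $\rho=0$, the variable $c$ is absent.) So Eqs.~(\ref{eq:upper}) and
(\ref{eq:lower}) agree:
\begin{equation}\label{eq:S}
\frac{\Sigma_{\lfloor xN\rfloor}}{N\Lambda}\to S(x)\equiv\inf_\lambda\,[\lambda x+\Psi(\lambda)],\qquad0<x<1 .
\end{equation}

The function $\Psi$ is convex, and Eq.~(\ref{eq:gbounds}) gives
$|\Psi(\lambda)-(-\lambda)^+|\le C$. Thus $\Psi''$ is a probability measure, $S$ is bounded,
and $\Psi(\lambda)=\sup_x[S(x)-\lambda x]$ by Legendre duality. The left side of
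Eq.~(\ref{eq:main}) equals $\max_n[\Sigma_n/(N\Lambda)-\lambda n/N]$. Since $\Sigma_n$ is
concave in $n$, the convergence in Eq.~(\ref{eq:S}) is locally uniform, and values near the
endpoints are bounded above by linear extrapolation. So the maxima converge to
$\Psi(\lambda)$. Pointwise convergence of these convex functions implies weak convergence of
their second derivatives. This proves Theorem 2. $\square$

\section{The upper edge and the case $\delta=\pi/2$}

In this section we prove Corollary 3. The small-argument asymptotics of $\BK_\nu$ show that,
as $a\to0$,
\begin{equation}\label{eq:small}
\frac{\gamma(a,-v-2\lambda,v)}{a^2}\to\begin{cases}1/(2\lambda-v)&\text{if }2\lambda>v,\\
\infty&\text{otherwise.}\end{cases}
\end{equation}
By concavity in $a^2$, the limit is also an upper bound for all $a>0$. Taking $a=0$ shows that
$\Psi\ge0$, and taking $f=1$ in Eq.~(\ref{eq:edge}) shows that $\lambda_*\ge\bar v$. Write
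$I(a)=\int(\sigma*a)^2(2\lambda-v)^{-1}dg$.

Let $\lambda>\lambda_*$. Then $2\lambda-v$ is bounded away from zero $g$-almost everywhere.
For $f=(\sigma*a)/(2\lambda-v)$, Eq.~(\ref{eq:edge}) gives
$\|\sigma*(fg)\|^2\le\int(2\lambda-v)f^2dg=I(a)$. Hence
\[
I(a)=(\sigma*(fg),a)\le I(a)^{1/2}\|a\| .
\]
So $\mathcal F(\lambda,a,0)\le I(a)-\|a\|^2\le0$ for all $a$, and $\Psi(\lambda)=0$.

Let $\lambda<\lambda_*$. There is a nonzero $f\ge0$ such that $a=\sigma*(fg)$ satisfies
$\|a\|^2>\int(2\lambda-v)f^2dg$. If $2\lambda>v$ almost everywhere, the Cauchy-Schwarz
inequality applied to $\|a\|^2=\int f\,(\sigma*a)\,dg$ gives $I(a)>\|a\|^2$. Otherwise the
limit in Eq.~(\ref{eq:small}) is infinite on a set of positive measure. In both cases
Fatou's lemma gives $\mathcal F(\lambda,ta,0)>0$ for some small $t>0$. A positive lower bound
persists for small $\|c\|$, and for all other $c$ we use
$\mathcal F(\lambda,0,c)\ge\rho\|c\|^2$. Thus $\Psi(\lambda)>0$, which proves (a).

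For a bounded function $\eta(\omega)$ define
\[
\mathcal G(\eta)=\sup_a\Big[\int\gamma(\sigma*a,-v+\eta,v)\,dg-\|a\|^2\Big].
\]
Since $\BK_{1/2}=\BK_{-1/2}$, we have $\gamma(a,-v,v)=a$. At $\eta=0$ the bracket is therefore
\[
\frac{\bar v}4-\Big\|a-\frac12\sigma*g\Big\|^2 .
\]
Its maximizer has $\sigma*a=v/2$. We use the identity
$\partial_\nu\log\BK_\nu(z)|_{\nu=1/2}=e^{2z}E_1(2z)$, where $E_1$ is the exponential
integral~\cite{dlmf}. It gives
\[
\partial_\mu\gamma(v/2,-v,v)=\tfrac12eE_1(1)=\theta_0\qquad\text{for every }v>0 .
\]
The bracket is $1$-Lipschitz in $\eta$ for the supremum norm. So near-maximizers for $t\eta$
converge in $L^2$ to $\frac12\sigma*g$ as $t\to0$. Convexity in $\mu$ bounds
$\mathcal G(t\eta)-\mathcal G(0)$ below by the tangent at the maximizer for $0$, and above by
the tangent at a near-maximizer for $t\eta$. By dominated convergence,
\begin{equation}\label{eq:danskin}
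\mathcal G(t\eta)=\frac{\bar v}4+t\,\theta_0\int\eta\,dg+o(t).
\end{equation}
For $\rho=0$ we have $2\Psi(\lambda)=\mathcal G(-2\lambda)$. Hence $\Psi(0)=\bar v/8$, and
$\Psi$ is differentiable at $0$ with $\Psi'(0)=-\theta_0$. This proves (c).

For $\rho>0$, rescaling $c$ gives
\[
2\Psi(0)=\min_{c\in L^2_+}\big[\mathcal G(-2\sigma*c)+\|c\|^2/\rho\big].
\]
The minimum exists by convexity and coercivity. By Eq.~(\ref{eq:danskin}) with $c=t\sigma$,
it is smaller than $\mathcal G(0)$. So the minimizer is nonzero, and the minimum decreases
strictly with $\rho$. This proves (b). $\square$

\section{Identical frequencies and weak noise}

In this section we prove Corollary 4. We use that $\gamma$ is homogeneous of degree one.

For $g$ concentrated at $0$, only the numbers $(\sigma,a)$ and $(\sigma,c)$ enter $\gamma$. So
the optimal $a$ and $c$ are multiples of $\sigma$. We have $v(0)=\|\sigma\|^2=1/(2\pi D)$. In
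the unit $\Lambda v(0)=K^2/(kD)$, Eq.~(\ref{eq:main}) becomes
\[
\Psi_\rho(\lambda)=\inf_{c\ge0}\big[\Psi_0(\lambda+\rho c)+\rho c^2/2\big].
\]
The transform in Eq.~(\ref{eq:S}) is then $S_\rho(x)=S_0(x)-\rho x^2/2$. Its derivative is the
quantile function, which is therefore $\lambda^\circ(x)-\rho x$. The upper edge is $1$ by
Eq.~(\ref{eq:edge}). The Bessel recurrence gives $\gamma(a,\mu,v)-\gamma(a,-\mu,v)=\mu$, so
$\Psi_0''$ is symmetric about $-1/2$. The lower edge of $\mathcal B_\rho$ is thus $-2-\rho$.
This proves (a).

For (b), note that $v\to g$ uniformly as $D\to0$. For each $\omega$ with $g=g(\omega)>0$,
consider the function of two numbers $a,c\ge0$ given by
\[
g\,\gamma(a,-g-2\lambda-2\rho c,g)-a^2+\rho c^2 .
\]
It is concave in $a^2$ and convex in $c$. By Eq.~(\ref{eq:gbounds}) and $0\le\theta\le1$, it
has a saddle point with $a_*\le2g$ and $c_*\le g$. By homogeneity its saddle value is
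$2g^2\Psi_\rho(\lambda/g)$. Choose $a_*,c_*$ measurably in $\omega$, and zero where $g=0$.
Convolution with $\sigma$ is a contraction of $L^2$, so
\begin{align*}
2\Psi(\lambda)&\le\int\sup_{a\ge0}\big[g\,\gamma(a,-v-2\lambda-2\rho\,\sigma*c_*,v)-a^2\big]d\omega+\rho\|c_*\|^2,\\
2\Psi(\lambda)&\ge\int\inf_{c\ge0}\big[g\,\gamma(\sigma*a_*,-v-2\lambda-2\rho c,v)+\rho c^2\big]d\omega-\|a_*\|^2 .
\end{align*}
As $D\to0$, $\sigma*a_*\to a_*$ and $\sigma*c_*\to c_*$ almost everywhere. Both integrands lie
between $0$ and $Cg$. By dominated convergence,
\[
\Psi(\lambda)\to\int g^2\,\Psi_\rho(\lambda/g)\,d\omega
=\iint\big(g(\omega)\eta-\lambda\big)^+\,\mathcal B_\rho(d\eta)\,g(\omega)\,d\omega .
\]
This gives the weak convergence of $\Psi''$, and with it $\liminf\lambda_*\ge\max g$. Finally,
the inequality $2f(\omega)f(\omega')\le f(\omega)^2+f(\omega')^2$ gives
$\|\sigma*(fg)\|^2\le\int vf^2dg$. Hence $\lambda_*\le\sup v\le\max g$. $\square$

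\end{document}
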